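# A Slightly Wider Attention Head Removes Spurious Optima from Choice Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Low-Rank Halo MNL of Ko and Li (2023) is a choice model on $m$ products that is trained as a single self-attention head. Their main theorem states that when the true rank is $r$, on the order of $rm\log m$ transactions make *some* local optimum of the weight-decayed likelihood accurate. It leaves the other local optima open. We first show that these can be inaccurate when the head has width exactly $r$. We then prove that a head of width $O(r\log^3 m)$ removes the problem. For nondegenerate assortments and $m(r+\log m)\lesssim n\le m^2$ transactions, every second-order stationary point is a global optimum, has rank $O(r)$, and has error $O(rm\sqrt{\log m}/n)$. At width $O(n/m)$ the error is $O(rm/n)$, which is minimax optimal. Finally, a reweighted penalty gives a prediction guarantee at every second-order stationary point for arbitrary assortments.

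## 1. Introduction

Suppose a retailer wants to learn how stocking one product changes the appeal of another. There are $m^2$ such *halo effects*, so the retailer posits a low-rank structure, writes the model as an attention head, and trains it on past sales by local search. Can the result be trusted?

The available guarantee, due to Ko and Li (2023), does not answer this, for two reasons. It concerns one local optimum near the truth and, as its authors point out, does not exclude others. It also gives no rate.

This paper gives a rate that holds at every local optimum. Our contributions are:

1. *A Counterexample:* When the width equals the true rank, the objective can have a local optimum with constant error (Proposition 2).
2. *A Guarantee for Every Local Optimum:* Widening the head by a polylogarithmic factor makes all second-order stationary points globally optimal and nearly minimax (Theorem 1). No initialization, parameter constraint, or bound on the condition number is needed.
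3. *Arbitrary Assortments:* With reweighted weight decay, all second-order stationary points predict well, whatever assortments were offered (Theorem 2).

**Table 1.** Guarantees up to constants. Corollary 1 converts our error to the norm used by Ko and Li.

| Result | Points covered | Width | Error |
|---|---|---|---|
| Ko and Li (2023) | one local optimum | $r$ | $o(1)$ if $n\gtrsim rm\log m$ |
| Theorem 1(a) | all global optima | $\ge r$ | $rm/n$ |
| Theorem 1(b)(i) | all second-order points | $\gtrsim n/m$ | $rm/n$ |
| Theorem 1(b)(ii) | all second-order points | $\gtrsim r\log^3m$ | $rm\sqrt{\log m}/n$ |
| Theorem 2 (any assortments) | all second-order points | $\gtrsim\sqrt{rn/(m\log m)}$ | $\sqrt{rm\log m/n}$ |

## 2. Related Work

### 2.1. Relation to Halo-MNL

The Halo MNL is due to Maragheh et al. (2018). Seshadri et al. (2019, 2020) study the closely related context-dependent utility model and its low-rank form. Their error bounds are for the full-rank, concave likelihood. Negahban et al. (2018) analyze a convex estimator for a different low-rank logit model, under a constraint on its entries. For the nonconvex Halo objective, the closest result is that of Ko and Li.

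### 2.2. Relation to Landscape Analyses

Factorized objectives are known to have benign landscapes under restricted strong convexity and smoothness (Li et al., 2017; Ha et al., 2020; Zhang, 2022). McRae and Zhang (2026) give sharp results of this kind that combine weight decay with extra width. They do not apply here, because the logit loss is Lipschitz and so is not uniformly strongly convex on low-rank matrices. The usual remedies are to penalize large rows (Ge et al., 2016) or to start near the truth (Cui and Xu, 2026). We instead control large rows through the stationarity equations.

Several ideas are borrowed. Rank deficiency as a certificate of optimality goes back to Burer and Monteiro (2003). Bounding the gradient by the smallest singular value follows Ha et al. McRae (2024) bounds the rank of the matrix LASSO solution, and McRae (2025) uses logarithmic extra width in phase retrieval. We use the small-ball method of Mendelson (2015). Theorem 2 adapts the smoothed weights of Foygel et al. (2011) and the averaging over perturbations of Mei et al. (2017).

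## 3. The Choice Model and Its Training Objective

Given a nonempty assortment $a\in\{0,1\}^m$, a customer buys product $j$ with probability

$$p_j(a)=\frac{a_je^{(Ha)_j}}{\sum_ia_ie^{(Ha)_i}},\qquad H=\operatorname{diag}(\alpha)+L,\quad L=UV^\top. \tag{1}$$

Here $U,V\in\mathbb R^{m\times k}$, and $k$ is the *width*. We observe i.i.d. transactions $(a_t,y_t)$, $t\le n$, from a true model $H^*$, where $y_t$ is the indicator vector of the purchase. We write $\mathbb E_n$ for the average over $t$ and usually drop that index. With $f=-\mathbb E_n\log\langle y,p(a)\rangle$, training minimizes

$$F(\alpha,U,V)=f+\tfrac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big). \tag{2}$$

A *second-order point* has zero gradient and positive semidefinite Hessian. Every local minimizer is one.

This is the objective of Ko and Li, except that $\alpha$ is not decayed. Decaying it at the same rate would force $\|\alpha\|_1\le2/\lambda$ at stationary points, which erases the base utilities once $\lambda\gg1/m$.

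**Parameters.** Let $\mu=\mathbb Ea$, $z=a-\mu$, and $x=(1,z)$, with coordinates $0,\dots,m$. Put $b=\alpha+L\mu$ and $\Theta=[b,L]$. An offered product $j$ then has utility $\Theta_jx$, where $\Theta_j$ is row $j$. Adding one vector to all rows changes no choice probability, so we always *center* the rows to sum to zero.

**Errors.** Let $\phi(s)=\sqrt{1+s^2}-1\asymp\min(s^2,|s|)$. The parameter error and the excess cross-entropy are

$$\mathcal E=\frac1m\sum_j\phi(\|\Theta_j-\Theta^*_j\|),\qquad\mathcal K=\mathbb E_n\,\mathrm{KL}(p^*\|p).$$

**Assumptions.** Fix $\kappa\in(0,1/2]$ and $B\ge1$.

- **(A1)** $\mathbb E\exp(\kappa\langle v,x\rangle^2)\le2$ for all unit $v$.
- **(A2)** $\mathbb E[a_ia_j\langle v,x\rangle^2]\ge\kappa$ for all products $i\ne j$ and all unit $v$ with $v_i=v_j=0$.
- **(A3)** $\|\Theta^*_j\|\le B$ for all $j$. The rows of $L^*$ lie in a subspace $\mathcal S$ of dimension $r\ge1$ on which $v_i^2+v_j^2\le(1-\kappa)\|v\|^2$ for all $i\neq j$.

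For large $m$, (A1) and (A2) hold when products are stocked independently, with possibly unequal probabilities bounded away from 0 and 1. They also hold for independent blocks of bounded size in which every pattern has probability bounded below. In both cases we condition on $a\ne0$. The last part of (A3) separates $L^*$ from the diagonal. Utilities need not be uniformly bounded.

Ko and Li assume only that marginal and pairwise conditional stocking probabilities are bounded away from 0 and 1, although their proof reduces to fair coins. That assumption cannot identify $H^*$. By Hoeffding's inequality, it holds with high probability for the uniform distribution on $O(\log m)$ random assortments. Adding $uv^\top$ to $H^*$, with $v$ orthogonal to those assortments, is then undetectable. Theorem 2 covers such designs.

Throughout, $c,C>0$ depend only on $(\kappa,B)$. We work in the regime

$$C_0\,m(r+\log m)\le n\le m^2,\qquad\lambda\ge C_0/\sqrt n, \tag{3}$$

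where $C_0=C_0(\kappa,B)$ is large and is chosen after all other constants.

## 4. The Problem Through Two Lenses

Two obstacles limit what can be proved.

**1. Information.** The first is a routine lower bound, which we include as a benchmark.

**Proposition 1 (Sample Complexity).** *Assume (A1), (A2), $r\le m/4$, and $n\ge rm$. For every estimator, some $\Theta^*$ satisfying (A3) has $\mathbb E\,\mathcal E\ge c\,rm/n$.*

*Proof Sketch.* Apply Assouad's lemma to order $rm$ coefficients of size $\sqrt{m/n}$. The full proof is in Appendix A.2.

**2. Optimization.** The second is that, at width $r$, the guarantee of Ko and Li does not extend to all local optima.

**Proposition 2 (Spurious Optima at the True Rank).** *There are $\kappa,B$ and, for all large $m$ divisible by 3, instances satisfying (A1)–(A3) with $r=1$ such that the following holds. Under (3), if $m\lambda^2\to0$, then with probability $1-o(1)$ the objective (2) at width $k=1$ has a local minimizer with $\mathcal E\ge c$.*

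*Proof Sketch.* A head of width one places three kinds of assortments on a line. A wrong ordering fits almost as well as the right one, and the ordering cannot change without a large rise in the loss. The full proof is in Appendix A.3.

## 5. Estimation and Theoretical Guarantees

Extra width removes the second obstacle, and the resulting error matches the first up to at most a factor $\sqrt{\log m}$.

**Theorem 1.** *Assume (A1)–(A3) and (3). With probability at least $1-C/m$, the following hold for all widths $k\ge r$.*

*(a) $F$ has a global minimizer, and every global minimizer satisfies*

$$\mathcal E+\mathcal K\le C\,rm\lambda^2.$$

*(b) Suppose that either*

- *(i) $k\ge C_0/(m\lambda^2)$, or*
- *(ii) $k\ge C_0\,r\log^3m$ and $\lambda\ge C_0(\log m)^{1/4}/\sqrt n$.*

*Then every second-order point of $F$ is a global minimizer and has $\operatorname{rank}(UV^\top)\le Cr$.*

*Proof.* See Appendix A.4.

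The smallest permitted values of $\lambda$ give the rates in Table 1. At Ko and Li's sample size $n\asymp rm\log m$, part (i) needs only width $O(r\log m)$. In their norm we obtain the following.

**Corollary 1.** *On the event of Theorem 1, let $\Theta$ be a global minimizer with matrix $H$, and let $\varrho=r\lambda\sqrt m$. Then*

$$m^{-2}\|H-H^*\|_F^2\le C(\varrho+\varrho^2).$$

*If each row of $\Theta$ is first projected onto the ball of radius $B$, then*

$$m^{-2}\|H-H^*\|_F^2\le Crm\lambda^2,\qquad m^{-2}\|L-L^*\|_F^2\le Cr\lambda^2.$$

*Proof.* See Appendix A.5.

To drop the assumptions on the assortment distribution, we reweight the penalty. Let $w_j=1/m+\mathbb E_ny_j$ and

$$\Omega(U,V)=\sum_jw_j\|U_j\|^2+\|V\|_F^2+\mathbb E_n\|V^\top a\|^2,\qquad F_w=f+\eta\sum_jw_j\phi(\alpha_j)+\tfrac\eta2\Omega. \tag{4}$$

**Theorem 2.** *Fix any nonempty assortments $a_1,\dots,a_n$, with purchases drawn independently. Suppose $\operatorname{rank}L^*\le r$ and $|\alpha_j^*|,\|L_j^*\|,|L^*_ja_t|\le B$ for all $j,t$. Let $C\sqrt{m\log m/n}\le\eta\le1$ for an absolute constant $C$, and let $k\ge8B\sqrt r/\eta$. With probability at least $1-1/m$, every second-order point of $F_w$ satisfies $\mathcal K\le9B\sqrt r\,\eta$.*

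*Proof.* See Appendix A.6.

## 6. Conclusion

The Low-Rank Halo MNL can have inaccurate local optima at the true rank. Under (A1)–(A3) and (3), with suitable weight decay, it has none once the head is wider by a polylogarithmic factor.

Some limits remain. Theorem 1 covers $n\le m^2$, the range in which there are fewer transactions than halo effects. Its full rate in Frobenius norm uses the projection in Corollary 1. We do not know whether the factor $\sqrt{\log m}$ is needed at width $r\log^3m$. Theorem 2 concerns predictions on the observed assortments. We treat exact second-order points, and give no iteration bounds or experiments.

## Broader Impact

This work analyzes an existing model mathematically and uses no customer data.

## A. Proofs

### A.1. Preliminaries

We identify an $m\times m$ matrix $A$ with $[0,A]$. We write $A_J$ for $A$ with its rows outside $J$ set to zero, and $\|A\|$, $\|A\|_*$ for its operator and nuclear norms. Let $P$ be the orthogonal projection onto $\mathcal S$, and let $\tilde P=\operatorname{diag}(1,P)$. Define

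$$\Delta=\Theta-\Theta^*,\quad N=L(I-P),\quad W=\mathbb E_n(p^*-y)x^\top,\quad M=\mathbb E_n(p-p^*)x^\top.$$

Then $\nabla f(\Theta)=W+M$, and

$$\mathcal K=f(\Theta)-f(\Theta^*)-\langle W,\Delta\rangle,\qquad D:=\langle M,\Delta\rangle=\mathcal K+\mathbb E_n\mathrm{KL}(p\|p^*).$$

The map $(\alpha,U,V)\mapsto(b,U,V)$ is a diffeomorphism, so it preserves stationary points and second-order points. We use the latter coordinates. With $G=\mathbb E_n(p-y)z^\top$, stationarity reads

$$\mathbb E_np=\mathbb E_ny,\qquad GV=-\lambda U,\qquad G^\top U=-\lambda V. \tag{5}$$

It implies $W+M=G$ and $\mathbf 1^\top U=0$, and that the factors are *balanced*: $U^\top U=V^\top V$. Balanced factors satisfy $VV^\top=(L^\top L)^{1/2}$ and $\|L\|_*=\|U\|_F^2=\|V\|_F^2$.

The function $\phi$ is convex and satisfies $|s|-1\le\phi(s)\le|s|$ and $\phi(s+s')\le2\phi(s)+2\phi(s')$.

**Lemma 1.** *Under (A1)–(A3), for $i\ne j$:*

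1. $\mathbb P(|a|<\kappa m/2)\le2e^{-cm}$ *and* $\mathbb E(mp_j^*)^{16}\le C$.
2. $\mathbb P\big(\min(p_i^*,p_j^*)\ge c/m,\ |\langle v,x\rangle|\ge c\big)\ge c$ *for unit $v$ with $v_i=v_j=0$.*
3. $\mathbb E[p_i^*p_j^*\cosh\langle v,x\rangle]\le e^{C\|v\|^2}\,\mathbb E[p_i^*p_j^*]$ *for all $v$.*

*Proof.* (1) By (A2), $\mu_j\ge\kappa$, so (A1) gives the tail bound. When $|a|\ge\kappa m/2$, Jensen's inequality in the denominator of the choice probability gives

$$mp_j^*\le C\exp\Big(|\Theta_j^*x|+\frac Cm\sum_l|\Theta_l^*x|\Big).$$

The exponent has bounded sub-Gaussian norm. When $|a|<\kappa m/2$, use $mp_j^*\le m$.

(2) The Paley–Zygmund inequality gives $\mathbb P(a_ia_j\langle v,x\rangle^2\ge\kappa/2)\ge c'$. If $a_j=1$, then $1/(mp_j^*)\le\frac1m\sum_le^{(\Theta_l^*-\Theta_j^*)x}$, which has bounded mean. By Markov's inequality, $\mathbb P(a_j=1,\ mp_j^*<c)\le c'/4$ for small $c$, and likewise for $i$.

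(3) Expanding in moments, (A1) gives $\|\cosh\langle v,x\rangle-1\|_{L^2}\le e^{C\|v\|^2}-1$. Parts 1 and 2 give $\|p_i^*p_j^*\|_{L^2}\le C\,\mathbb E[p_i^*p_j^*]$. Apply Cauchy–Schwarz and the inequality $A(e^s-1)\le e^{As}-1$ for $A\ge1$. ∎

**Lemma 2.** *Under (A1)–(A3) and (3), the following hold with probability at least $1-C/m$.*

- **(E1)** *For all $t,j$: $|a_t|\ge cm$, $\mathbb E_ny_j\le C/m$, and $\mathbb E_n(mp_j^*)^4\le C$.*
- **(E2)** *For all unit $v$, $\mathbb E_n\langle v,x\rangle^2\le C$. For all weights $g_t\in[0,1]$ with mean $\bar g$, also $\mathbb E_ng\langle v,x\rangle^2\le C(\bar g\log m+m/n)$. If $v=\tilde Pv$, the term $m/n$ may be replaced by $1/m$.*
- **(E3)** *For all $i\ne j$ and all $v$ with $v_i=v_j=0$, at least $cn$ transactions have $\min(p_i^*,p_j^*)\ge c/m$ and $|\langle v,x\rangle|\ge c\|v\|$.*
- **(E4)** *$\|W\|\le C/\sqrt n$ and $\max_j\|W_j\tilde P\|\le\epsilon/m$, where $\epsilon=C/\sqrt{C_0}$.*
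- **(E5)** *At every stationary point, $-\langle M,\Theta^*\rangle\le D/2+C$ and $\operatorname{rank}L\le CD/(m\lambda^2)$.*

*Proof.* (E1) follows from Lemma 1, Chernoff's bound, and a union bound. For its last claim, a fourth-moment bound gives failure probability $C/n^2$ per product.

For (E2), fix a unit $v$ and $T\subseteq[n]$. By (A1), $\sum_{t\in T}\langle v,x_t\rangle^2\le C(|T|+u)$ with probability at least $1-e^{-u}$. Take a union bound over nonempty $T$ and a $1/4$-net of the unit sphere of a fixed $q$-dimensional subspace. With probability at least $1-2/n$, all these sums are at most $C(q+|T|\log m)$ on that sphere. A weighted sum is at most the sum of its $\lceil n\bar g\rceil$ largest terms. Now take $q=m+1$ and $q=r+1$. The unweighted bound uses only $T=[n]$.

For fixed $i,j$, the events in Lemma 1(2) form a class of VC dimension $O(m)$. With probability at least $1-e^{-m}$, their frequencies are uniformly within $C\sqrt{m/n}$ of their probabilities. This gives (E3).

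For the last two claims, fix a matrix $Q$. Put $\xi=Qx$, $h_j=C\|Q_j\|^2$, and

$$\chi_j=\xi_j-h_j-\langle p^*,\xi+h\rangle,\qquad\psi=\sum_jp_j^*e^{\chi_j}.$$

By Jensen's inequality and Lemma 1(3), with the constant in $h$ large enough,

$$\mathbb Ee^{\langle y,\chi\rangle}=\mathbb E\psi\le\sum_{i,j}e^{-h_i-h_j}\,\mathbb E[p_i^*p_j^*\cosh(\xi_i-\xi_j)]\le1.$$

Hence, with probability at least $1-2e^{-u}$, both $\mathbb E_n\langle y,\chi\rangle$ and $\mathbb E_n\log\psi$ are at most $u/n$. The Gibbs inequality $\langle p,\chi\rangle\le\mathrm{KL}(p\|p^*)+\log\psi$ holds for every $p$. By (5) and (E1), stationary points have $\mathbb E_np_j\le C/m$. So, simultaneously at all stationary points,

$$\max\big\{-\langle W,Q\rangle,\ \langle M,Q\rangle-D\big\}\le C\|Q\|_F^2/m+u/n. \tag{6}$$

The $m\times(m+1)$ matrices of rank at most $s$ and unit Frobenius norm have a $1/4$-net $\mathcal N_s$ of size at most $36^{(2m+2)s}$ (Candès and Plan, 2011, Lemma 3.1). Splitting a matrix of rank $2s$ into two of rank $s$ shows that $\sqrt s\,\sigma_s(A)\le2\max_{Q_0\in\mathcal N_s}\langle A,Q_0\rangle$ for every $A$. Apply (6), with union bounds, to four families.

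- $Q\in(m/\sqrt n)\mathcal N_1$ with $u=Cm$ bounds $\|W\|$.
- $Q=\sqrt{um/n}\,e_jv^\top$ with $u=C(r+\log m)$, and $v$ in a $1/2$-net of the unit sphere in the range of $\tilde P$, bounds $\|W_j\tilde P\|$.
- $Q=-2\Theta^*$ with $u=n$ gives the first part of (E5).
- $Q\in c_1\lambda m\sqrt s\,\mathcal N_s$ with $u=Csm$ gives, for all $s\le m$,

$$\sigma_s(M)\le\frac{2D}{c_1\lambda ms}+Cc_1\lambda+\frac C{c_1\lambda n}\le\frac{CD}{\lambda ms}+\frac\lambda2.$$

In the last step $c_1$ is chosen small and then $C_0$ large. If $s=\operatorname{rank}L=\operatorname{rank}V\geq 1$, then $G^\top GV=\lambda^2V$ gives $\sigma_s(M)\ge\lambda-\|W\|\ge3\lambda/4$. This proves the rank bound. ∎

In Lemmas 3 and 4 and in Appendices A.3–A.5 we work on this event. Note that $1/m\le1/\sqrt n\le\lambda/C_0$.

**Lemma 3.** *Every centered $\Theta$ satisfies $c\,\mathcal E\le\mathcal K+\|N\|_*/m$.*

*Proof.* For $v=(v_0,v')$, form $v^{ij}$ by zeroing coordinates $i,j$ and adding $(1-\mu_i)v_i+(1-\mu_j)v_j$ to coordinate 0. Then $\langle v,x\rangle=\langle v^{ij},x\rangle$ whenever $a_i=a_j=1$. With $v^\perp=(I-P)v'$, (A3) gives

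$$\|v'\|\le\|v^{ij}\|+\sqrt{1-\kappa}\,\|v'\|+|v_i^\perp|+|v_j^\perp|.$$

Since $|v_0|\le\|v^{ij}\|+2\|v'\|$, it follows that

$$\|v\|\le C\big(\|v^{ij}\|+|v_i^\perp|+|v_j^\perp|\big). \tag{7}$$

For offered products let $\rho_j=\log(p_j/p_j^*)$, so that $\rho_i-\rho_j=(\Delta_i-\Delta_j)x$. Then

$$\mathrm{KL}(p^*\|p)=\sum_jp_j^*(e^{\rho_j}-1-\rho_j)\ge c\sum_{i,j}p_i^*p_j^*\,\phi(\rho_i-\rho_j).$$

By (E3) and (7),

$$\frac c{m^2}\sum_{i,j}\phi(\|\Delta_i-\Delta_j\|)\le\mathcal K+\frac1{m^2}\sum_{i,j}\big(|N_{jj}|+|N_{ij}|\big).$$

The absolute entries on any cyclic diagonal of a matrix sum to at most its nuclear norm, so the last term is at most $2\|N\|_*/m$. Since $\sum_i\Delta_i=0$, Jensen's inequality bounds the left side below by $c\,\mathcal E$. ∎

For a threshold $R\ge2B+2$, define the set of *large rows* $J=\{j:\|\Theta_j\|>R\}$, and put

$$d=\|\Theta_{J^c}-\Theta^*\|_F,\quad S=\frac1m\sum_{j\in J}\|\Theta_j\|,\quad\omega=\|U_J\|_F^2,\quad\tau=\|(I-P)V\|_F^2.$$

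Rows outside $J$ have $\|\Delta_j\|\le2R$, and rows in $J$ have $\|\Delta_j\|\ge\|\Theta_j\|/2\ge1$. Also $N_J=U_JV^\top(I-P)$. Hence, with constants independent of $R$,

$$d^2\le CRm\,\mathcal E,\qquad S\le C\mathcal E,\qquad\|N_{J^c}\|_F\le d,\qquad\|N_J\|_*\le\sqrt{\omega\tau}. \tag{8}$$

**Lemma 4.** *Let $F^*=f(\Theta^*)+\lambda\|L^*\|_*$. Every centered point with balanced factors satisfies*

$$|\langle W,\Delta\rangle|+c\,\mathcal E\le\tfrac12\mathcal K+\tfrac\lambda{10}(\sqrt r\,d+\tau+\omega). \tag{9}$$

*For $R=2B+2$ it also satisfies*

$$\lambda\|L^*\|_*-\lambda\|L\|_*+|\langle W,\Delta\rangle|+c(\mathcal E+\lambda\omega)\le\tfrac12\mathcal K+Crm\lambda^2, \tag{10}$$

$$\tfrac12\mathcal K+c(\mathcal E+\lambda\omega)\le F-F^*+Crm\lambda^2. \tag{11}$$

*Moreover, the sublevel sets of $F$ in $\{\mathbf 1^\top b=0\}$ are compact.*

*Proof.* We have $\sigma_l(N_{J^c})\le\sigma_l(L)=\sigma_l(V)^2$, and $\sum_{l>r}\sigma_l(V)^2\le\tau$ by Eckart–Young. So (8) gives $\|N\|_*\le\sqrt r\,d+\tau+\sqrt{\omega\tau}$. Decompose $\Delta=(\Theta_{J^c}-\Theta^*)\tilde P+\Theta_J\tilde P+N$. By (E4),

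$$|\langle W,\Delta\rangle|\le\frac C{\sqrt n}\big(\sqrt{r+1}\,d+\|N\|_*\big)+\epsilon S.$$

Add half of the inequality in Lemma 3 and use $S\le C\mathcal E$. For large $C_0$ this gives (9).

Next,

$$\|L\|_*-\tfrac12(\omega+\tau)=\tfrac12\big(\|U_{J^c}\|_F^2+\|PV\|_F^2\big)\ge\|L_{J^c}P\|_*\ge\|L^*\|_*-\sqrt r\,d.$$

Combine this with (9), and apply AM–GM to $\lambda\sqrt r\,d\le C\sqrt{rm\lambda^2\mathcal E}$, to get (10). The formula for $\mathcal K$ then gives (11).

On a sublevel set $U$ and $V$ are bounded, because $f\ge0$. Since $f$ is Lipschitz, $f([b,L^*])$ is bounded too. At the point $[b,L^*]$, Lemma 3 and (E4) give $f-f(\Theta^*)\ge c\,\mathcal E-\epsilon(1+\mathcal E)$. This bounds $b$. ∎

### A.2. Proof of Proposition 1

Let $v_1,\dots,v_r$ be normalized indicators of disjoint sets of four products. Set $b^*=0$, and for $i\le m/2$ let

$$L^*_{2i}=-L^*_{2i-1}=\delta\sum_l\varsigma_{il}v_l^\top,\qquad\varsigma_{il}=\pm1,\quad\delta^2=c_1m/n.$$

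Any remaining row is zero. For $c_1\le1$ we have $r\delta^2\le1$, and (A3) holds.

Flipping one sign adds a matrix $Q$ with two nonzero rows, each of norm $2\delta$. By Jensen's inequality and Lemma 1, the divergence between the two laws of the data is at most

$$n\sum_{i,j}\mathbb E\big[p_i^*p_j^*\big(\cosh((Q_i-Q_j)x)-1\big)\big]\le Cn\delta^2/m=Cc_1.$$

For small $c_1$, Assouad's lemma shows that for some $\varsigma$, the signs of $\hat L_{2i}v_l$ miss at least $c\,rm$ of the $\varsigma_{il}$ in expectation. A row with $h$ misses has $\phi(\|\Delta_{2i}\|)\ge\phi(\sqrt h\,\delta)\ge ch\delta^2$. Summing over rows proves the claim. ∎

### A.3. Proof of Proposition 2

**The instance.** Fix a small absolute constant $\delta$, and then a large constant $\beta$. Split the products into equal groups $T_1,T_2,T_3$. With probability $1-e^{-\beta}$, the first three coordinates of $a$ are uniform on $\{e_1,e_2,e_3\}$. Otherwise they are uniform on $\{0,1\}^3$. The other coordinates are fair coins, and we condition on $a\ne0$. A transaction has *state* $s$ if its first three coordinates equal $e_s$.

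For a permutation $\pi$ of $\{1,2,3\}$, let $v_\pi=(\pi(1),\pi(2),\pi(3),0,\dots,0)$. Let $\Theta^\pi$ be the rank-one model in which $j\in T_s$ has utility

$$\beta\big(2\pi(s)\langle v_\pi,a\rangle-\pi(s)^2\big).$$

Up to a common shift, this is $-\beta(\pi(s)-\langle v_\pi,a\rangle)^2$. The truth is $\Theta^{\mathrm{id}}$. The design consists of independent blocks as in Section 3, and $v_i^2+v_j^2\le\frac{13}{14}\|v\|^2$ on the span of $v_{\mathrm{id}}$. So (A1)–(A3) hold with constants depending on $\beta$.

By Hoeffding's inequality, the following hold with probability $1-o(1)$.

- Every sampled assortment has $(1+o(1))m/6$ products in each group.
- Any three sampled assortments share at least $m/30$ products in each group.
- Each state has frequency at least $1/4$.
- All but an $O(e^{-\beta})$ fraction of transactions have a state $s$ and a purchase in $T_s$.

Here and in the next sentence the implied constants are absolute. It follows that $f(\Theta^\pi)=\log(m/6)+O(\beta e^{-\beta})+o(1)$ for every $\pi$. With balanced factors the penalty is $O(\beta\lambda\sqrt m)=o(1)$. So every $\Theta^\pi$ lies in the open set $\mathcal U=\{F<F^*+\delta\}$.

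**An invariant.** Centering and balancing do not increase $F$ or change $\mathcal K$. Hence (11) gives $\mathcal K\le3\delta$ on $\mathcal U$.

For $t$ in state $s$, let $\nu_t$ be uniform on the $n_t$ offered products of $T_s$. Call $t$ *good* if $\|p_t-\nu_t\|_1\le1/200$. Since $\|p_t^*-\nu_t\|_1=O(e^{-\beta})$, the inequalities of Pinsker and Markov show that more than half the transactions of each state are good. For good $t$, at most $m/300$ products are *exceptional*, meaning $|p_{tj}-\nu_{tj}|\ge1/(2n_t)$.

Let $\zeta_t=\langle V,a_t\rangle$. Take good $t,t''$ in state $s$ and good $t'$ in state $s'\ne s$. There are $i\in T_s$ and $j\in T_{s'}$ that are offered in all three and exceptional in none. Then $\log(p_i/p_j)$ is positive at $t$ and $t''$, and negative at $t'$. It is an affine function of $\zeta$, so $\zeta_{t'}$ is outside the closed interval between $\zeta_t$ and $\zeta_{t''}$.

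The good values of $\zeta$ in the three states therefore span disjoint intervals. Each interval contains the median of $\zeta$ over its state. These medians are continuous in $V$ and distinct on $\mathcal U$, so the state with the middle median is locally constant on $\mathcal U$.

Let $\mathcal U_1$ be the part of $\mathcal U$ where that state is 1. It is open, relatively closed in $\mathcal U$, and contains $\Theta^\pi$ when $\pi(1)=2$. By the compactness in Lemma 4, $F$ attains its minimum over $\mathcal U_1$. That point is a local minimizer of $F$.

**Its error.** Suppose it had $\mathcal E\le c_2$ for a small $c_2$. Then some $i\in T_3$ and $j\in T_1$ have $\|\Delta_i-\Delta_j\|^2\le Cc_2$. By (E2), $|(\Delta_i-\Delta_j)x|\le1$ outside a $Cc_2$ fraction of transactions. So on most transactions of state $s$, the quantity $(\Theta_i-\Theta_j)x$, which is affine in $\zeta$, is within 1 of $\beta(4s-8)$. This puts state 2 in the middle, a contradiction. ∎

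### A.4. Proof of Theorem 1

Part (a) follows from Lemma 4, since $\min F\le F^*$ when $k\ge r$. For part (b), fix a second-order point.

For a unit $w\in\mathbb R^k$ and $u,v\in\mathbb R^m$, differentiate $F$ twice along $(U-suw^\top,V+svw^\top)$ with $b$ fixed. The Hessian of $f$ is an average of variances under $p$, and we bound these by second moments. This gives

$$2u^\top Gv\le\lambda\|u\|^2+2\,\mathbb E_n\Big[\sum_jp_ju_j^2\,\langle Vw,z\rangle^2\Big]+\lambda\|v\|^2+2\sum_j(Uw)_j^2\,\mathbb E_n\big[p_j\langle v,z\rangle^2\big]. \tag{12}$$

**Step 1: it suffices to show $\operatorname{rank}L<k$.** In that case some $w$ has $Uw=Vw=0$, and (12) gives $\|G\|\le\lambda$. By (5), $\langle G,L\rangle=-\lambda\|L\|_*$. These are the optimality conditions for the convex function $f+\lambda\|L\|_*$. That function is at most $F$ everywhere and equals $F$ at our point, so the point is a global minimizer.

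Moreover,

$$D=\langle G,L-L^*\rangle-\langle W,\Delta\rangle\le\lambda\|L^*\|_*-\lambda\|L\|_*+|\langle W,\Delta\rangle|.$$

Since $\mathcal K\le D$, (10) gives $D\le Crm\lambda^2$. Then (E5) gives $\operatorname{rank}L\le Cr$.

**Step 2: a crude bound, and case (i).** By (5) and (E4),

$$\langle M,\Theta\rangle=-\lambda\|L\|_*-\langle W,\Theta\rangle\le-\tfrac34\lambda\|L\|_*+\epsilon(B+1+\mathcal E).$$

Adding the first bound in (E5) gives $\frac12D+\frac34\lambda\|L\|_*\le C+\epsilon\mathcal E$. Lemma 3 gives $\mathcal E\le C(D+\lambda\|L\|_*)$. As $\epsilon$ is small,

$$D\le C,\qquad\mathcal E\le C,\qquad\frac1m\sum_j\|\Theta_j\|\le C. \tag{13}$$

By (E5), $\operatorname{rank}L\le C/(m\lambda^2)$, which settles case (i). From now on assume case (ii), and take $R=C_1\sqrt{\log m}$ with $C_1=C_1(\kappa,B)$ large.

**Step 3: large rows carry little mass.** Write $\theta_j=\Theta_jx$ and $\gamma=\log(\frac1m\sum_ia_ie^{\theta_i})$. For offered $j$ we have $\theta_j=\log(mp_j)+\gamma$. Since $\sum_jp_j^*\log(mp_j^*)\ge0$,

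$$\gamma\le\mathrm{KL}(p^*\|p)+\sum_jp_j^*|\theta_j|.$$

So $\mathbb E_n\gamma^+\le C$, by Cauchy–Schwarz, (E1), (E2), and (13). Fitted and observed market shares agree by (5), and hence

$$\mathbb E_na_j\theta_j^+\le m\,\mathbb E_np_j+\mathbb E_n\gamma^+\le C\quad\text{for every }j.$$

Thus a large row must produce mostly negative utilities. Indeed, Hölder's inequality gives

$$m\,\mathbb E_np_j^*\theta_j^+\le\big(\mathbb E_n(mp_j^*)^4\big)^{1/4}\big(\mathbb E_na_j\theta_j^+\big)^{1/2}\big(\mathbb E_n\theta_j^2\big)^{1/4}\le C\|\Theta_j\|^{1/2}.$$

On the other hand, (E3) and (7), applied to the pair $(j,j+1)$ modulo $m$, give

$$m\,\mathbb E_np_j^*|\theta_j|\ge c\|\Theta_j\|-C\big(|N_{jj}|+|N_{j,j+1}|\big).$$

Use $-\theta_j=|\theta_j|-2\theta_j^+$, sum over $J$, and apply (8):

$$-\sum_{j\in J}\mathbb E_np_j^*\theta_j\ge cS-\frac{CS}{\sqrt R}-\frac Cm\sqrt{\omega\tau}. \tag{14}$$

Next let $g=\sum_{j\in J}p_j$, whose mean satisfies $\bar g\le C|J|/m\le CS/R$. We have $p_j\log(mp_j)\ge-1/m$. Jensen's inequality and (E1) give $\gamma\ge-C-\frac Cm\sum_i|\theta_i|$. By Cauchy–Schwarz and (E2),

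$$\mathbb E_ng|\theta_i|\le C\big(\bar g\sqrt{\log m}+\sqrt{\bar gm/n}\big)\|\Theta_i\|.$$

With (13), these yield

$$\sum_{j\in J}\mathbb E_np_j\theta_j\ge-\frac{CS\sqrt{\log m}}R-C\sqrt{\frac{Sm}{Rn}}. \tag{15}$$

The left sides of (14) and (15) sum to $\langle M,\Theta_J\rangle$. By (5), (E4), and (8),

$$\langle M,\Theta_J\rangle=-\lambda\omega-\langle W,\Theta_J\rangle\le-\lambda\omega+\epsilon S+\frac C{\sqrt n}\sqrt{\omega\tau}.$$

Combine the three bounds, take $C_1$ large, and apply AM–GM to both square-root terms. This gives

$$S+\lambda\omega\le\frac{C\tau}{n\lambda}+\frac{Cm}{Rn}.$$

Since $n\lambda^2\ge C_0^2\sqrt{\log m}$, we get $\sqrt{\log m}\,(S+\lambda\omega)\le CC_0^{-2}(\lambda\tau+m\lambda^2)$.

Finally, Cauchy–Schwarz and the last part of (E2), with weights $p_j$ and $y_j$, give $\|G_jP\|\le C\sqrt{\log m}/m$. For large $C_0$ we conclude that

$$\omega\le\tfrac14(\tau+m\lambda),\qquad\langle G,L_JP\rangle\le C\sqrt{\log m}\,S\le\tfrac\lambda{10}(\tau+m\lambda). \tag{16}$$

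**Step 4: the head has a weak direction.** Put $\bar d=d+m\lambda$. By polar decomposition, $VV^\top=O^\top L$ for some $O$ with $\|O\|\le1$. Therefore, by (8) and (16),

$$\tau=\operatorname{tr}(O^\top N)\le\|N\|_*\le\sqrt k\,d+\sqrt{\omega\tau}\le\sqrt k\,d+\tfrac12(\tau+m\lambda).$$

So $\tau\le2\sqrt k\,\bar d$. Let $w$ be a unit eigenvector for the least eigenvalue $\sigma$ of $V^\top V$. Then

$$\|Uw\|^2=\|Vw\|^2=\sigma\le\frac\tau{k-r}\le\frac{4\bar d}{\sqrt k}.$$

**Step 5: perturbing the weak direction.** Let $E=(L_{J^c}-L^*)P$, so that $\|E\|_F\le d$ and $\|E_j\|\le2R$. Let $v_1,\dots,v_r$ be an orthonormal basis of $\mathcal S$. For $\beta>0$, apply (12) with $u=\beta Ev_l$ and $v=v_l/\beta$, and sum over $l$.

The weights $\sum_jp_j\|E_j\|^2/(4R^2)$ lie in $[0,1]$ and have mean at most $Cd^2/(mR^2)$. So (E2) gives

$$\mathbb E_n\Big[\sum_jp_j\|E_j\|^2\langle Vw,z\rangle^2\Big]\le C\sigma\Big(\frac{d^2\log m}m+\frac{R^2m}n\Big)\le C\sigma\,\frac{\log m}m\,\bar d^2.$$

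It also gives $\mathbb E_n[p_j\langle v_l,z\rangle^2]\le C\log m/m$. Hence

$$2\langle G,E\rangle\le\big(\beta^2\bar d^2+\beta^{-2}r\big)\Big(\lambda+C\sigma\frac{\log m}m\Big).$$

Choosing $\beta^2=\sqrt r/\bar d$ and using Step 4,

$$\langle G,E\rangle\le\lambda\sqrt r\,\bar d+C\sqrt{\frac rk}\,\frac{\log m}m\,\bar d^2. \tag{17}$$

**Step 6: conclusion.** We have $L-L^*=E+L_JP+N$, and $\langle G,N\rangle=-\lambda\tau$ by (5). Thus

$$D=\langle G,E\rangle+\langle G,L_JP\rangle-\lambda\tau-\langle W,\Delta\rangle.$$

Insert (9), (16), and (17). The total coefficient of $\tau$ is negative, so

$$\tfrac12D+c\,\mathcal E\le2\lambda\sqrt r\,\bar d+C\sqrt{\frac rk}\,\frac{\log m}m\,\bar d^2.$$

By (8), $\bar d^2\le Cm(\sqrt{\log m}\,\mathcal E+m\lambda^2)$. Since $k\ge C_0r\log^3m$, the last term is at most $CC_0^{-1/2}(\mathcal E+m\lambda^2)$. By AM–GM, the first term is at most $\frac c2\mathcal E+Crm\lambda^2\sqrt{\log m}$.

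Therefore $D\le Crm\lambda^2\sqrt{\log m}$, and (E5) gives $\operatorname{rank}L\le Cr\sqrt{\log m}<k$. Step 1 completes the proof. ∎

### A.5. Proof of Corollary 1

Since $H=\operatorname{diag}(b-L\mu)+L$ and $\|\mu\|\le\sqrt m$,

$$\|H-H^*\|_F^2\le2\|b-b^*\|^2+8m\|L-L^*\|_F^2.$$

After projection, row $j$ has squared error at most $\min(\|\Delta_j\|^2,4B^2)\le C\phi(\|\Delta_j\|)$. This proves the two projected bounds.

Without projection, take $R=2B+2$. By (11), $\mathcal E\le C\varrho^2$ and $\omega\le C\varrho\sqrt m$. By Jensen's inequality and (13), $\|b-b^*\|^2\le(\sum_j\|\Delta_j\|)^2\le Cm^2\mathcal E$. Also

$$\|L_J\|_F^2\le\omega\|L\|\le\omega\big(R\sqrt m+\|L_J\|_F\big),$$

so $\|L_J\|_F^2\le2R\sqrt m\,\omega+\omega^2$. Now use $\|L-L^*\|_F\le d+\|L_J\|_F$ and (8). ∎

### A.6. Proof of Theorem 2

Here we use the original coordinates $(\alpha,U,V)$. Put $G=\mathbb E_n(p-y)a^\top$, $W=\mathbb E_n(p^*-y)a^\top$, and $\Gamma=B\sqrt r$.

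**Factorizing the truth.** Write $\ell_j=(L_j^*)^\top$. By Kiefer and Wolfowitz (1960), there is a probability vector $\nu$ such that $\Sigma=\sum_j\nu_j\ell_j\ell_j^\top$ has range $\operatorname{span}\{\ell_j\}$ and $\ell_j^\top\Sigma^+\ell_j\le r$ for all $j$. Our assumptions give $\operatorname{tr}\Sigma\le B^2$ and $a_t^\top\Sigma a_t\le B^2$. Factor $L^*=U^*V^{*\top}$, where $V^*$ has full column rank and $V^*V^{*\top}=(\sqrt r/B)\Sigma$. Then

$$\|U_j^*\|^2,\ \|V^*\|_F^2,\ \|V^{*\top}a_t\|^2\le\Gamma.$$

Since $\sum_jw_j=2$, we get $\Omega(U^*,V^*)\le4\Gamma$.

**Noise.** Let $w_j^*=1/m+\mathbb E_np_j^*$ and $Q=I+\mathbb E_naa^\top$. Bernstein's inequality gives $|\mathbb E_n(p_j^*-y_j)|\le\eta w_j^*/2$ for all $j$, with probability at least $1-1/(2m)$. In particular $w_j\ge w_j^*/2$.

The matrices $X_t=\operatorname{diag}(w^*)^{-1/2}(p_t^*-y_t)a_t^\top Q^{-1/2}$ are independent and centered, with $\|X_t\|\le2m$. Both $\sum_t\mathbb EX_tX_t^\top$ and $\sum_t\mathbb EX_t^\top X_t$ are at most $nmI$. The matrix Bernstein inequality (Tropp, 2012) gives

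$$\mathbb P(\|\mathbb E_nX\|\ge s)\le2m\exp\Big(-\frac{ns^2}{2m+4ms/3}\Big).$$

Take $s=\eta/4$. Altogether, with probability at least $1-1/m$,

$$|\mathbb E_n(p_j^*-y_j)|\le\eta w_j,\qquad|\langle W,UV^\top\rangle|\le\tfrac\eta4\Omega(U,V)\quad\text{for all }j,U,V. \tag{18}$$

**Optimality conditions.** At a stationary point,

$$\mathbb E_n(p_j-y_j)=-\eta w_j\phi'(\alpha_j),\qquad\langle G,L\rangle=-\tfrac\eta2\Omega.$$

Since $|\phi'|\le1$, we have $\mathbb E_np_j\le2w_j$. Apply the second-order condition in the direction $(U^*e_ie_l^\top,V^*e_ie_l^\top)$, sum over $i$, and average over $l\le k$:

$$0\le2\langle G,L^*\rangle+4\eta\Gamma+\frac2k\,\mathbb E_n\sum_jp_j\big(\|U_j^*\|^2\|V^\top a\|^2+\|U_j\|^2\|V^{*\top}a\|^2\big).$$

The last term is at most $4\Gamma\Omega/k\le\eta\Omega/2$. Hence $\langle G,L-L^*\rangle\le2\eta\Gamma-\frac\eta4\Omega$, and (18) gives $\langle G-W,L-L^*\rangle\le3\eta\Gamma$.

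By convexity of $\phi$ and (18),

$$\langle\mathbb E_n(p-p^*),\alpha-\alpha^*\rangle\le\eta\sum_jw_j\big(\phi(\alpha_j^*)-\phi(\alpha_j)+|\alpha_j|+|\alpha_j^*|\big)\le2\eta(2B+1).$$

The left sides of the last two bounds sum to $\mathcal K+\mathbb E_n\mathrm{KL}(p\|p^*)$. Therefore $\mathcal K\le9\eta\Gamma$. ∎
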